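\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bdel}{\boldsymbol\delta}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\hl}{\hat{\boldsymbol\lambda}}
\newcommand{\hp}{\hat{\boldsymbol p}}
\newcommand{\hd}{\hat{\boldsymbol\delta}}
\newcommand{\RMl}{RM_{\boldsymbol\lambda}}
\newcommand{\RMp}{RM_{\boldsymbol p}}

\begin{document}

\title{A short proof of the Poisson--multinomial equivalence for relational models}
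\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Klimova, Rudas and Dobra that a relational model has the same fitted frequencies under Poisson and multinomial sampling exactly when it contains the overall effect. Both estimates are compared with their geometric mean, and one application of $\log x\le x-1$ shows that they coincide. No likelihood equations, profile likelihood or uniqueness theorem are used. The proof also covers samples of size one, where the original argument breaks down. A direct proof of the criterion for the existence of the estimates is included.
\end{abstract}

\section*{Introduction}

The purpose of this paper is to simplify the proof of the main result of \citet{KRD} on relational models. These are multiplicative models in which the effects belong to arbitrary subsets of the cells of a table. The result, Theorem 3.3 in the arXiv version, whose numbering is used here, says that the Poisson and multinomial maximum likelihood estimates (MLEs) of the cell frequencies agree precisely when the model has an overall effect. It also characterizes this property through homogeneous odds ratios and through scale invariance.

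The agreement of the estimates in the presence of the overall effect is classical for log-linear models \citep{Birch,Haberman}, and two arguments for it are in use. The first, followed by \citet{KRD}, derives the likelihood equations under both sampling schemes and evaluates a Lagrange multiplier \citep[see also][]{Forcina}. This shows that the two fitted tables have the same subset sums. To finish, one needs the uniqueness part of Birch's theorem, by which these sums determine a member of the model. The second argument splits the Poisson likelihood into a multinomial factor and a factor for the total \citep[cf.][]{Baker,Lang}. Maximizing over the total shows that the multinomial fit is one of the Poisson maximizers, and a further argument, by strict concavity, shows that there is no other. Thus both proofs first establish a property shared by the two fits, and then need the fact that only one table has this property.

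Here these two stages are replaced by a single chain of inequalities, which bounds the distance between the fits by zero. Uniqueness of the estimates is a consequence of the chain. The underlying device, comparing two optimal points with their midpoint, is well known from projections in Hilbert space. It was used for information projections by \citet{Csiszar} and, with normalized geometric means, by \citet{CM}. The contribution of this paper is to apply it to the solutions of two different optimization problems at once.

The paper is organized as follows. Section \ref{secDef} defines the models and writes both log-likelihoods as one function. Section \ref{secMain} contains the theorem and its complete proof, which relies only on elementary linear algebra and the inequality
\begin{equation}\label{log}
\log x\le x-1 \quad \mbox{for } x>0, \mbox{ with equality only at } x=1.
\end{equation}
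The extension to integer model matrices is discussed there as well.

The theorem assumes that the estimates exist. Section \ref{secExist}, which is not needed for the main proof, gives a direct proof of the existence criterion of \citet{KR16}. This criterion replaces the one in Theorem 3.6 of \citet{KRD}, which is not sufficient.

\section{Relational Models and Their Log-likelihood}\label{secDef}

Let $\cI$ be a finite set of at least two cells, and let $S_1,\dots,S_J$ be non-empty subsets that cover $\cI$. The indicators of these generating subsets are the rows of the model matrix $\bA$. Vectors are written as columns, $\one$ is the vector of ones, and $R(\bA)=\{\bA'\bbeta:\ \bbeta\in\mathbb{R}^J\}$ is the row space of $\bA$. Products, ratios, roots and logarithms of vectors are taken cell by cell.

\begin{definition}
The \textit{relational models} for intensities and for probabilities are
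$$\RMl=\{\bl>\boldsymbol 0:\ \log\bl\in R(\bA)\},\qquad \RMp=\{\bp\in\RMl:\ \one'\bp=1\}.$$
They have the \textit{overall effect} if $\one\in R(\bA)$. The model $\RMl$ is \textit{scale invariant} if $t\bl\in\RMl$ for all $\bl\in\RMl$ and $t>0$.
\end{definition}

\begin{definition}
The \textit{generalized odds ratio} associated with an integer vector $\boldsymbol d$ is $\bdel^{\boldsymbol d}=\prod_{i\in\cI}\delta(i)^{d(i)}$. It is \textit{homogeneous} if $\one'\boldsymbol d=0$, that is, if its numerator and denominator have the same degree. A family of odds ratios \textit{defines} a model if the model consists of those positive vectors of intensities, or of probabilities, at which all these ratios equal $1$.
\end{definition}

\begin{example}\label{exCrab}
To compare three baits for crabs, \citet{KRD} used the model with
$$\bA=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix}.$$
It is defined by the non-homogeneous odds ratio $\delta(1)/(\delta(2)\delta(3))$ and has no overall effect. \qed
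\end{example}

Let $\by$ be the vector of observed counts, $N=\one'\by$, and
$$l(\bdel)=\by'\log\bdel-\one'\bdel.$$
Up to an additive constant, $l$ is the Poisson log-likelihood. Its last term is constant on probability vectors, so it also serves as the multinomial log-likelihood. An MLE $\hl$ is therefore any maximizer of $l$ on $\RMl$, and an MLE $\hp$ is any maximizer of $l$ on $\RMp$. The fitted cell frequencies are $\hl$ and $N\hp$, respectively.

It is assumed that $N\ge1$. Nothing is lost by this: if $N=0$, halving the intensities on $S_1$ always increases $l$, and $\hl$ does not exist.

\section{Equivalence of Poisson and Multinomial Sampling}\label{secMain}

\begin{theorem}[\citealp{KRD}]\label{thMain}
Let $\hl$ and $\hp$ be MLEs under $\RMl$ and $\RMp$ for the same data $\by$. Then each of the statements below implies the other three:
\begin{enumerate}[(A)]
\item The fitted frequencies agree: $\hl=N\hp$.
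\item The overall effect is present: $\one\in R(\bA)$.
\item Homogeneous odds ratios suffice to define $\RMl$ and $\RMp$.
\item $\RMl$ is scale invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) $\Longrightarrow$ (B)

The space $R(\bA)$ contains $\log\hl-\log\hp=(\log N)\one$, which gives (B) if $N>1$.

If $N=1$, let $S_j$ contain the observed cell, and let $c$ be the sum of $\hl$ over $S_j$. Dividing $\hl$ by $c$ on $S_j$ keeps it in the model and adds $c-1-\log c$ to $l$, so $c=1$ by (\ref{log}). But $\hl=\hp$ is positive and has total $1$. Hence $S_j=\cI$, and (B) holds.

\medskip
(B) $\Longrightarrow$ (C)

The kernel of $\bA$ has a rational, and so an integer, basis $\boldsymbol d_1,\dots,\boldsymbol d_K$. Since $R(\bA)=Ker(\bA)^{\bot}$, the odds ratios $\bdel^{\boldsymbol d_k}$ define both models, and (B) gives $\one'\boldsymbol d_k=0$.

\medskip
(C) $\Longrightarrow$ (D)

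A homogeneous odds ratio has the same value at $\bl$ and at $t\bl$.

\medskip
(D) $\Longrightarrow$ (A)

Set $\bg=(N\hl\hp)^{1/2}$ and $s=\one'\bg$. As $\frac12(\log\hl+\log\hp)\in R(\bA)$, scale invariance gives $\bg\in\RMl$ and $\bg/s\in\RMp$. The ratio of $\hl\hp$ to $\bg\cdot(\bg/s)$ equals $s/N$ in every cell. Therefore, by maximality and (\ref{log}),
\begin{equation}\label{chain}
\begin{aligned}
0&\le l(\hl)-l(\bg)+l(\hp)-l(\bg/s)=N\log(s/N)+s-\one'\hl\\
 &\le 2s-N-\one'\hl=-\sum_{i\in\cI}\Big(\sqrt{\hat\lambda(i)}-\sqrt{N\hat p(i)}\Big)^2,
\end{aligned}
\end{equation}
and $\hl=N\hp$.
\end{proof}

\textbf{Example \ref{exCrab} (Revisited)}
The odds ratio $\delta(1)/(\delta(2)\delta(3))$ equals $1$ at $\hl$ and $1/N$ at $N\hp$. Thus, on the scale of this odds ratio, the two fitted tables differ by a factor equal to the sample size. \qed

\medskip

The chain (\ref{chain}) applies to every pair of maximizers, so it also proves that both estimates are unique when the overall effect is present. The same computation compares approximate maximizers, whether or not the MLEs exist.

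\begin{corollary}
Suppose $\one\in R(\bA)$, and let $L_{\bl}$ and $L_{\bp}$ be the suprema of $l$ on $\RMl$ and $\RMp$. Then, for all $\bl\in\RMl$ and $\bp\in\RMp$,
$$\sum_{i\in\cI}\Big(\sqrt{\lambda(i)}-\sqrt{Np(i)}\Big)^2\le \big(L_{\bl}-l(\bl)\big)+\big(L_{\bp}-l(\bp)\big).$$
\end{corollary}

\begin{proof}
The model $\RMl$ is scale invariant because $\log(t\bl)=\log\bl+(\log t)\one$. Hence (\ref{chain}) holds for $\bl$ and $\bp$, with the initial $0$ replaced by $l(\bl)-L_{\bl}+l(\bp)-L_{\bp}$.
\end{proof}

\citet{KRD} remark that their theorem extends to model matrices with non-negative integer entries. The proof above uses that the entries are $0$ or $1$ only when $N=1$, so it establishes this extension for every $N\ge2$. For $N=1$, where their derivation of (B) from (A) fails because $\log N=0$, the extension is false, as the next example shows. The separate treatment of this case therefore reflects a real difference.

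\begin{example}
Let $\bA=(1,2,4,4,4,4)$ and $\by=(0,1,0,0,0,0)'$. The members of $\RMl$ are the vectors $(\theta,\theta^2,\theta^4,\theta^4,\theta^4,\theta^4)'$ with $\theta>0$, and only $\theta=1/2$ gives a probability vector. The function $l=2\log\theta-\theta-\theta^2-4\theta^4$ is strictly concave, and its derivative vanishes at $\theta=1/2$. Thus $\hl=\hp=N\hp$, although $\one\notin R(\bA)$. \qed
\end{example}

\section{Existence of the Maximum Likelihood Estimates}\label{secExist}

The following criterion goes back to \citet{Haberman} for log-linear models. \citet[Theorem 2.2]{KR16} extended it to relational models for probabilities, using the Poisson theory and two lemmas of \citet{KR15} on the Poisson fit to rescaled data. As in their proof, the data are replaced below by a positive table with the same subset sums. The usual compactness argument then handles both sampling schemes together, with or without the overall effect.

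\begin{theorem}\label{thExist}
Under either $\RMl$ or $\RMp$, an MLE exists exactly when $\bA\bz=\bA\by$ for some $\bz>\boldsymbol 0$, and it is then unique.
\end{theorem}

\begin{proof}
Suppose such a $\bz$ exists. On both models $\by'\log\bdel=\bz'\log\bdel$, so
\begin{equation}\label{prod}
\exp l(\bdel)=\prod_{i\in\cI}\delta(i)^{z(i)}e^{-\delta(i)}.
\end{equation}
Each factor is bounded and tends to $0$ as $\delta(i)$ tends to $0$ or $\infty$. Hence the positive vectors at which the product is at least a given positive number form a compact set. Both models are relatively closed in the positive orthant. They are non-empty, because the total of $\exp(\bA'\bbeta)$ with $\bbeta=(b,\dots,b)'$ takes every positive value as $b$ runs through $\mathbb{R}$. Therefore $l$ attains its maximum on each model.

Conversely, let $\hd$ be an MLE. Writing $\log\bdel=\bA'\bbeta$ and differentiating in $\bbeta$ gives $\bA\by=\alpha\bA\hd$. For intensities $\alpha=1$. For probabilities $\alpha$ comes from the Lagrange multiplier rule, which applies because the gradient $\bA\hd$ of the constraint is not zero. Both $\bA\by$ and $\bA\hd$ are non-negative and non-zero, so $\alpha>0$ and one can take $\bz=\alpha\hd$.

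With this $\bz$, (\ref{prod}) and (\ref{log}) give, for any $\bdel\ne\hd$ in the same model,
$$l(\bdel)-l(\hd)=\alpha\,\hd'\log(\bdel/\hd)-\one'(\bdel-\hd)<(\alpha-1)\,\one'(\bdel-\hd).$$
The right-hand side is zero, since either $\alpha=1$ or both totals are $1$. This proves uniqueness.
\end{proof}

Theorem 3.6 of \citet{KRD} asserts that, in the absence of the overall effect, $\hp$ exists exactly when $\bA\by>\boldsymbol 0$. By Theorem \ref{thExist}, this condition is necessary. An example taken from \citet[Example 2.2]{KR16} shows that it is not sufficient.

\begin{example}
Let
$$\bA=\begin{pmatrix}1&1&1&0&1\\1&1&0&0&1\\1&0&0&1&1\end{pmatrix},\qquad \by=(3,3,0,1,0)'.$$
There is no overall effect, since $(1,-1,0,-1,0)'$ lies in $Ker(\bA)$ and has a non-zero sum. The subset sums $\bA\by=(6,6,4)'$ are positive. However, the first two equations of $\bA\bz=\bA\by$ force $z(3)=0$, so neither model has an MLE. \qed
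\end{example}

\end{document}
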